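\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ups}[1]{{\uparrow}#1}
\newcommand{\dns}[1]{{\downarrow}#1}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\down}{down}
\DeclareMathOperator{\back}{back}
\DeclareMathOperator{\jump}{jump}

\title{How Many Issues Does It Take to Express Partial Orders?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial spatial voting, candidates are points in $\real^d$ and a voter's position on each of the $d$ issues is known only up to an interval. For fixed $d$, this model is incomparable with the classic model in which votes are partial orders. We let $d$ grow, and ask how many issues it takes to express $n$ partial orders over $m$ candidates. For complete rankings, $\min\{n,m-1\}$ issues are known to suffice. For partial orders, we show that $\min\{nm,2^{m-1}-1\}$ issues suffice, and that both terms are close to optimal in the worst case. Whenever $n=2^{o(m)}$, some profiles need $(1-o(1))\,nm$ issues. When the number of voters is unrestricted, some profiles need $(1-o(1))\,2^{m-2}$ issues, even though each of their votes is just a pair of ranked lists. We also consider preserving only the scores that each voter can assign under a positional scoring rule. In that case, $2^{o(m)}$ issues suffice for all profiles if and only if the score vector is constant outside its first and last $o(m)$ positions.
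\end{abstract}

\section{Introduction}

Spatial voting places candidates and voters in $\real^d$, with one coordinate for each \emph{issue}, and lets every voter order the candidates by distance. The model loses no generality if $d$ may grow. Bogomolnaia and Laslier~\cite{BL07} proved that any $n$ rankings of $m$ candidates arise in this way from $\min\{n,m-1\}$ issues. In other words, one issue per voter is enough, and $m-1$ issues accommodate an electorate of any size.

We look for the counterpart of this theorem under incomplete information. The standard model of an incomplete vote, due to Konczak and Lang~\cite{KL05}, is a partial order, which stands for the set of its linear extensions. Imber, Israel, Brill, Shachnai and Kimelfeld~\cite{IIBSK24} proposed a second model, \emph{partial spatial voting}. There, a voter has an interval on every issue, and the resulting box stands for the set of rankings induced by its points. They gave a box whose rankings are not the linear extensions of any partial order. They also observed that, for each fixed $d$, some profiles of partial orders cannot be expressed by boxes.

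The second observation already applies to complete rankings, where the obstacle disappears in dimension $m-1$. So it does not tell us whether incompleteness is an obstacle of its own. This leads to three questions.
(1)~Can every profile of partial orders be expressed by boxes in some dimension?
(2)~If so, how many issues does it take?
(3)~Do fewer issues suffice if we only preserve what a given scoring rule sees?

The answer to the first question is positive. We construct, in polynomial time, a representation with at most $\min\{nm,2^{m-1}-1\}$ issues. Hence, once the dimension is unrestricted, partial spatial voting strictly generalizes partial orders.

The construction looks wasteful, since it spends up to $m$ new issues on each voter until every bipartition of the candidates has an issue of its own. Our main results show that this cost is essentially unavoidable. For $n=2^{o(m)}$, the worst-case number of issues is $(1-o(1))\,nm$, so voters can share almost none of their issues. For unrestricted $n$, the bound $2^{m-1}-1$ is optimal up to a factor of $2+o(1)$. The jump from linear to exponential is abrupt: if every voter submits one ranked list of some of the candidates then $m$ issues suffice, whereas two lists per voter can require $(1-o(1))\,2^{m-2}$. The cause is that all boxes are aligned with the same axes. If each voter may rotate her box, then $2m$ dimensions always suffice.

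For the third question, we bound the number of issues in terms of the \emph{depth} of the rule, which measures how far from the ends of the ranking the score can change. It is polynomial in $m$ for bounded depth, and it is $2^{o(m)}$ exactly when the depth is $o(m)$. Table~\ref{tab:results} lists the bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
\textbf{What is preserved} & Voters & Lower bound & Upper bound\\
\midrule
Complete rankings & any $n$ & & $\min\{n,m-1\}$ \cite{BL07}\\
Interval orders & unrestricted & & $m$ [Prop.~\ref{prop:few}]\\
\addlinespace
Partial orders & $n=2^{o(m)}$ & $(1-o(1))\,nm$ [Thm.~\ref{thm:nm}] & $nm$ [Thm.~\ref{thm:upper}]\\
Partial orders & unrestricted & $(1-o(1))\,2^{m-2}$ [Thm.~\ref{thm:exp}] & $2^{m-1}-1$ [Thm.~\ref{thm:upper}]\\
\addlinespace
Scores, for a rule of depth $k$ & unrestricted & $2^{k-1}$ [Thm.~\ref{thm:rules}] & $\sum_{h=1}^{k}\binom{m}{h}$ [Thm.~\ref{thm:rules}]\\
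\bottomrule
\end{tabular}
\caption{\label{tab:results}Worst-case number of issues for profiles over $m$ candidates.}
\end{table}

\paragraph{Related work.}
The closest results are the theorem of Bogomolnaia and Laslier~\cite{BL07} and the comparison of the two models in~\cite[Section~3.1]{IIBSK24}. For complete profiles, Thorburn, Polukarov and Ventre~\cite{TPV23} bounded the error caused by using too few dimensions, and Zeitlin and Coupette~\cite{ZC25} extended the upper bound of~\cite{BL07} to other norms. Shachnai, Shavitt and Wiese~\cite{SSW25} continued the algorithmic study of possible winners in partial spatial voting. Springham et al.~\cite{SEKP26} use boxes in a different role, as approval regions that are elicited by queries. We know of no earlier study of the dimension needed to express partial orders by boxes.

In order theory and utility theory, a single partial order is represented as an intersection of linear orders~\cite{DM41} or by a family of utility functions~\cite{Ok02}. Our problem differs in two respects: the box must produce \emph{every} linear extension, and all voters must use the same issues. We borrow several standard ideas. The upper bound starts from the folklore representation of a partial order by the indicators of its principal upsets. Lemma~\ref{lem:cycle} extends the usual proof that interval orders do not contain two unrelated two-element chains~\cite{Fis70}, and we analyze it by decomposing a line metric into cuts~\cite{DL97}. The proof of Lemma~\ref{lem:many} ends with the linear-algebra argument that bounds the VC dimension of a vector space of functions~\cite{Dud78}.

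\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ is a set of $m\ge2$ candidates, there are $n\geq 1$ voters, and $[n]=\set{1,\dots,n}$. The indicator function of $S\subseteq C$ is $\one_S$. A \emph{bipartition} is an unordered partition of $C$ into two nonempty \emph{sides}; there are $2^{m-1}-1$ bipartitions. Asymptotic notation refers to $m\to\infty$.

\subsection{Partial Order Profiles}
A \emph{partial order profile} is a list $\mathbf P=(P_1,\dots,P_n)$ of partial orders on $C$. We write $a\succ b$ when the order under discussion strictly prefers $a$ to $b$. We put $\ups a=\set{b: b\succeq a}$ and $\dns a=\set{b:b\preceq a}$. The \emph{completions} of a partial order are its linear extensions.

\subsection{Partial Spatial Profiles}
We follow~\cite{IIBSK24}. The candidates occupy distinct points of $\real^d$. We write $g_i(a)$ for the $i$th coordinate of candidate $a$, and identify issue $i$ with the function $g_i\colon C\to\real$. A \emph{partial spatial profile} $\mathbf Q=(Q_1,\dots,Q_n)$ gives each voter a \emph{box}, that is, a product of $d$ closed intervals, some of which may be single points. Each voter also has a fixed linear order for breaking ties. A point $x$ of her box ranks the candidates by increasing Euclidean distance from $x$, and the rankings obtained in this way are the \emph{completions} of the box. We assume that boxes are bounded. This loses nothing, because an unbounded box contains a bounded one with a witness for each of its finitely many completions.

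The \emph{utility} of candidate $a$ at the point $x$ is
\[
f_x(a)=\sum_{i=1}^d\Big(x_i\,g_i(a)-\tfrac12 g_i(a)^2\Big).
\]
The squared distance from $x$ to $a$ equals $\|x\|_2^2-2f_x(a)$, so $x$ ranks the candidates by decreasing utility. For any two points $x$ and $x'$,
\begin{equation}\label{eq:linear}
f_x-f_{x'}=\sum_{i=1}^d (x_i-x'_i)\,g_i .
\end{equation}

\subsection{The Number of Issues}
\begin{definition}
A partial spatial profile $\mathbf Q$ \emph{expresses} a partial order profile $\mathbf P$ if $Q_j$ and $P_j$ have the same completions for every $j\in[n]$. We denote by $D(n,m)$ the least $d$ such that every profile of $n$ partial orders over $m$ candidates is expressed with at most $d$ issues, and we put $D(m)=\sup_n D(n,m)$.
\end{definition}

This is the notion of expression used in~\cite{IIBSK24}. The positions of the candidates and the tie-breaking orders may depend on the entire profile $\mathbf P$.

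\section{Expressing Partial Orders}\label{sec:upper}

We begin with the upper bound.

\begin{theorem}\label{thm:upper}
$D(n,m)\le\min\set{nm,\,2^{m-1}-1}$. A partial spatial profile that meets this bound can be computed in polynomial time, and its candidates have all their coordinates in $\set{-1,1}$.
\end{theorem}

We use two lemmas. The first describes what a box can do when the issues are binary.

\begin{lemma}\label{lem:binary}
Let $\mathcal B$ be a set of bipartitions that separates every two candidates. For each member of $\mathcal B$, create an issue that equals $1$ on one side and $-1$ on the other. Let each of $S_1,\dots,S_t$ be either $C$ or a side of a member of $\mathcal B$, and let $I_1,\dots,I_t$ be bounded closed intervals. Then there is a box whose utility functions are, up to additive constants, exactly the functions $\sum_{h}\alpha_h\one_{S_h}$ with $\alpha_h\in I_h$.
\end{lemma}
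\begin{proof}
The candidates have distinct positions, and $f_x=\sum_i x_ig_i-d/2$. If $S_h=C$ then $\one_{S_h}$ is constant. Otherwise, $\one_{S_h}=(1+\varepsilon_h g_i)/2$ for an issue $i$ and a sign $\varepsilon_h$. On issue $i$, take the Minkowski sum of the intervals $\varepsilon_hI_h/2$ over all $h$ that use this issue, or $\set0$ if there is no such $h$.
\end{proof}

\begin{lemma}\label{lem:upsets}
Fix a partial order and any tie-breaking order. The rankings induced by the utility functions $f=\sum_{a\in C}\alpha_a\one_{\ups a}$ with $\alpha_a\in[1,2^m]$ are exactly the linear extensions.
\end{lemma}
\begin{proof}
We have $f(b)=\sum_{a\preceq b}\alpha_a$, so $b\succ b'$ implies $f(b)>f(b')$. Conversely, list a linear extension from worst to best as $y_1,\dots,y_m$, and set $\alpha_{y_h}=2^h$. Then $2^h\le f(y_h)<2^{h+1}$ for all $h$, so $f$ induces this extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
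Let $\mathcal B$ consist of the bipartitions $\set{\ups a,\,C\setminus\ups a}$, taken over all voters and all $a$ with $\ups a\ne C$. There are at most $\min\set{nm,2^{m-1}-1}$ of them. They separate any two candidates $a$ and $b$, since $b\notin\ups a$ or $a\notin\ups b$. Now apply Lemmas~\ref{lem:binary} and~\ref{lem:upsets} to each voter. The endpoints of the intervals have $O(m)$ bits.
\end{proof}

Consequently, for every voting rule, the possible-winner and necessary-winner problems for partial orders reduce in polynomial time to their spatial versions, provided that $d$ is part of the input.

\subsection{Two Cases with Few Issues}
The next proposition shows what a large lower bound has to exploit. Recall that a partial order is an \emph{interval order} if there are intervals $[\ell_a,u_a]$, with $2m$ distinct endpoints, such that $a\succ b$ exactly when $\ell_a>u_b$. Examples include partitioned preferences~\cite{Ken19} and partial chains~\cite{CK20}. In a partial chain, the voter ranks some of the candidates and says nothing about the others.

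\begin{proposition}\label{prop:few}
For any number of voters:
\begin{enumerate}
\item Every profile of interval orders is expressed with at most $m$ issues.
\item If each voter's box may be rotated separately, then every partial order profile is expressed in $\real^{2m}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, apply Lemma~\ref{lem:binary} to the singletons, so that the values $f(a)$ range independently over the intervals $[\ell_a,u_a]$. Every such $f$ respects the order. Given a linear extension $y_1,\dots,y_m$ from worst to best, we have $\ell_{y_{h'}}<u_{y_h}$ whenever $h'\le h$. Hence, for small $\varepsilon>0$, the choice $f(y_h)=\max_{h'\le h}\ell_{y_{h'}}+h\varepsilon$ is feasible and induces the extension.

For the second part, place candidate $a$ at $(\one_{\set a},0)\in\real^m\times\real^m$. Fix a voter, and let $G$ be the Gram matrix of her vectors $\one_{\ups a}$. Its trace is at most $m^2$, so $m^2I-G$ is positive semidefinite, and is the Gram matrix of some vectors $\xi_a\in\real^m$. The vectors $v_a=(\one_{\ups a},\xi_a)$ are pairwise orthogonal. Thus, the points $\sum_a\alpha_av_a$ with $\alpha_a\in[1,2^m]$ form a rotated box. The utility function at such a point is $\sum_a\alpha_a\one_{\ups a}-1/2$, and Lemma~\ref{lem:upsets} applies.
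\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds of this section come from one observation. A voter moves on all issues independently. So if she is uncertain about an issue that zigzags along a chain of her partial order, she must keep the utilities along that chain far apart. This makes the chain hard for other candidates to pass.

For a function $g\colon C\to\real$ and a sequence $K=(y_0,\dots,y_t)$ of candidates, define
\[
\up(g,K)=\sum_{h=1}^t\max\set{g(y_h)-g(y_{h-1}),\,0},\qquad \down(g,K)=\up(-g,K).
\]
The \emph{backtracking} of $g$ along $K$ is $\back(g,K)=\min\set{\up(g,K),\down(g,K)}$. It is zero exactly when $g$ is monotone along $K$.

Consider a box with center $z$ and side lengths $w_1,\dots,w_d$. By~\eqref{eq:linear}, as $x$ ranges over the box, the largest and smallest values of $f_x(a)-f_x(b)$ are
\begin{equation}\label{eq:range}
f_z(a)-f_z(b)\pm\delta(a,b),\qquad\text{where }\ \delta(a,b)=\frac12\sum_{i=1}^d w_i\,|g_i(a)-g_i(b)|.
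\end{equation}

\begin{lemma}\label{lem:chain}
Let $K=(y_0,\dots,y_t)$, and suppose that every completion of the box ranks $y_h$ above $y_{h-1}$ for all $h\in[t]$. Then every point $x$ of the box satisfies
\[
f_x(y_t)-f_x(y_0)\ \ge\ \sum_{i=1}^d w_i\back(g_i,K).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:range}, $f_z(y_h)-f_z(y_{h-1})\ge\delta(y_h,y_{h-1})$ for all $h$. Summing and using~\eqref{eq:range} once more, we get
\[
f_x(y_t)-f_x(y_0)\ge\sum_{h=1}^t\delta(y_h,y_{h-1})-\delta(y_t,y_0).
\]
With $\up$ and $\down$ evaluated at $(g_i,K)$, the coefficient of $w_i$ on the right is $(\up+\down-|\up-\down|)/2$, which equals $\back(g_i,K)$.
\end{proof}

\subsection{The Case of Subexponentially Many Voters}

Here we show that the term $nm$ in Theorem~\ref{thm:upper} is tight, including its leading constant.

\begin{theorem}\label{thm:nm}
Let $\kappa=1+\lceil\log_2n\rceil$. Then
\[
D(n,m)\ \ge\ nm\left(1-5\,(\kappa/m)^{1/3}\right).
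\]
In particular, $D(n,m)=(1-o(1))\,nm$ whenever $n=2^{o(m)}$.
\end{theorem}

We construct an explicit profile and define what it means for an issue to be \emph{dedicated} to a voter. We then prove that no issue is dedicated to two voters, and that every voter needs almost $m$ dedicated issues.

\paragraph{Parameters.}
Let $\rho=(m/\kappa)^{1/3}$. We assume that $\rho\ge5$, as otherwise there is nothing to prove. Set
\[
q=\lfloor\rho\rfloor,\qquad p=q\kappa,\qquad s=\lfloor (m-2)/q\rfloor-2p .
\]
Since $5\rho/6\le q\le\rho$ and $\rho^2\kappa=m/\rho$, we have
\begin{equation}\label{eq:count}
(q-2)(s-1)\ \ge\ (q-2)\Big(\frac{m-2}{q}-2-2q\kappa\Big)\ \ge\ m-\frac{2m}{q}-2q^2\kappa\ \ge\ m\Big(1-\frac{4.4}{\rho}\Big).
\end{equation}
The last expression is positive, so $s\ge2$.

\paragraph{The profile.}
Divide the candidates into $q$ \emph{components} of size $2p+s$ and at least two \emph{spare} candidates. Component $t\in[q]$ consists of a set $X_t$ of $s$ candidates, together with $2p$ candidates named $(t,h,e)$ for $h\in[p]$ and $e\in\set{0,1}$.

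Give voter $j$ the word $\sigma_j\in\set{0,1}^p$ made of $q$ identical blocks, each consisting of a zero followed by the $(\kappa-1)$-bit binary representation of $j-1$. Her \emph{spine} in component $t$ is the sequence
\[
K_{j,t}=\big(\underbrace{(t,1,\sigma_j(1)),\dots,(t,p,\sigma_j(p))}_{L_{j,t}},\ \underbrace{(t,1,1-\sigma_j(1)),\dots,(t,p,1-\sigma_j(p))}_{H_{j,t}}\big).
\]
In the partial order $P_j$, every spine $K_{j,t}$ is a chain, listed from worst to best. The candidates of $X_t$ lie above its lower half $L_{j,t}$ and below its upper half $H_{j,t}$. There are no other comparisons.

Let $y^-_{j,t}$ and $y^+_{j,t}$ be the two middle candidates of the spine, in this order. For $g\colon C\to\real$, put
\[
\jump_{j,t}(g)=|g(y^+_{j,t})-g(y^-_{j,t})|,\qquad \beta_j(g)=\frac1q\sum_{t=1}^q\back(g,K_{j,t}).
\]
We call $g$ \emph{dedicated} to voter $j$ if some $t\in[q]$ satisfies
\begin{equation}\label{eq:dedicated}
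\jump_{j,t}(g)>2\back(g,K_{j,t})+2\beta_j(g).
\end{equation}

\begin{lemma}\label{lem:private}
No function $g\colon C\to\real$ is dedicated to two voters.
\end{lemma}
\begin{proof}
Suppose that~\eqref{eq:dedicated} holds for $(j,t)$ and for $(j',t')$, where $j\ne j'$. By symmetry, assume that $J=\jump_{j,t}(g)\ge\jump_{j',t'}(g)$. Replacing $g$ by $-g$ if necessary, assume also that $g(y^+_{j,t})-g(y^-_{j,t})=J$. Then $\up(g,K_{j,t})\ge J$ while $\back(g,K_{j,t})<J/2$, and therefore $\down(g,K_{j,t})<J/2$. The part of $K_{j,t}$ that leads from a candidate $a\in L_{j,t}$ to a candidate $b\in H_{j,t}$ includes the middle step. Hence
\begin{equation}\label{eq:separate}
g(b)-g(a)\ge J-\down(g,K_{j,t})>J/2\qquad\text{for all $a\in L_{j,t}$ and $b\in H_{j,t}$.}
\end{equation}

Now walk along $K_{j',t}$, which is the spine of the other voter in the same component. The $h$th candidate of its lower half belongs to $L_{j,t}$ if $\sigma_j(h)=\sigma_{j'}(h)$, and to $H_{j,t}$ otherwise. In each of the $q$ blocks, the two words agree in the first position and disagree in a later one. So the lower half contains at least $q$ steps from $L_{j,t}$ to $H_{j,t}$. In the upper half the roles are exchanged, and we find at least $q$ steps from $H_{j,t}$ to $L_{j,t}$. By~\eqref{eq:separate}, $\back(g,K_{j',t})\ge qJ/2$. It follows that $2\beta_{j'}(g)\ge J\ge\jump_{j',t'}(g)$, which contradicts~\eqref{eq:dedicated} for $(j',t')$.
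\end{proof}

\begin{lemma}\label{lem:many}
If a box has the same completions as $P_j$, then at least $(q-2)(s-1)$ issues are dedicated to voter $j$.
\end{lemma}
\begin{proof}
We omit the subscript $j$. Let $I$ be the set of dedicated issues. For $t\in[q]$, let $\lambda_t\ge0$ be the minimum, over the box, of the utility of the last candidate of $K_t$ minus that of the first. Renumber the components so that $\lambda_1\le\dots\le\lambda_q$, and set
\[
\Lambda=\lambda_{q-1}+\lambda_q,\qquad X=X_1\cup\dots\cup X_{q-2}.
\]
The last two components will act as an obstacle of length $\Lambda$ that the candidates of $X$ have to pass.

We first bound the effect of the issues outside $I$. Let $y\in X_t$ with $t\le q-2$, and let $K_t^y$ be the chain obtained by inserting $y$ in the middle of $K_t$. For an issue $i$, let $\mu_{i,t}$ be the midpoint of the interval with endpoints $g_i(y_t^-)$ and $g_i(y_t^+)$, and let $\eta_i$ be the distance of $g_i(y)$ from this interval. The insertion of $y$ increases both $\up$ and $\down$ by $\eta_i$, so $\back(g_i,K^y_t)=\back(g_i,K_t)+\eta_i$. If $i\notin I$, then~\eqref{eq:dedicated} fails, and
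\[
|g_i(y)-\mu_{i,t}|\ \le\ \eta_i+\tfrac12\jump_t(g_i)\ \le\ \back(g_i,K_t^y)+\beta(g_i).
\]
We multiply by $w_i$, sum over $i\notin I$, and apply Lemma~\ref{lem:chain} to $K^y_t$ and to $K_1,\dots,K_q$. This gives
\begin{equation}\label{eq:noise}
\sum_{i\notin I}w_i\,|g_i(y)-\mu_{i,t}|\ \le\ \lambda_t+\frac{\lambda_1+\dots+\lambda_q}{q}\ \le\ \Lambda .
\end{equation}

Next, we claim that for every $Y\subseteq X$ the box has a point $x$ with
\begin{equation}\label{eq:shatter}
f_x(y)-f_x(y')>\Lambda\qquad\text{for all $y\in Y$ and $y'\in X\setminus Y$.}
\end{equation}
Take a linear extension that lists, from worst to best,
\[
L_1,\dots,L_{q-2},\quad X\setminus Y,\quad \text{component }q-1,\quad\text{component }q,\quad\text{spares},\quad Y,\quad H_1,\dots,H_{q-2},
\]
and ranks the spare candidates in the reverse of the voter's tie-breaking order. Some point $x$ of the box induces this extension. Along the list, $f_x$ never decreases. It increases by at least $\lambda_{q-1}$ across component $q-1$, and by at least $\lambda_q$ across component $q$. It also increases strictly across the spare candidates, because ties between them would be broken the other way. This proves~\eqref{eq:shatter}.

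Finally, suppose that $|I|<(q-2)(s-1)$, that is, $|I|+(q-2)<|X|$. Then some nonzero vector $\alpha\in\real^X$ is orthogonal to the restrictions to $X$ of all $g_i$ with $i\in I$, and to $\one_{X_1},\dots,\one_{X_{q-2}}$. Its entries sum to zero, so we can scale it to have positive entries that sum to $1$ and negative entries that sum to $-1$. Define $F(x)=\sum_{y\in X}\alpha(y)f_x(y)$. By~\eqref{eq:linear}, orthogonality and~\eqref{eq:noise}, any two points $x$ and $x'$ of the box satisfy
\[
F(x)-F(x')=\sum_{t=1}^{q-2}\sum_{y\in X_t}\alpha(y)\sum_{i\notin I}(x_i-x_i')\big(g_i(y)-\mu_{i,t}\big)\ \le\ \Lambda\sum_{y\in X}|\alpha(y)|=2\Lambda .
\]
However, applying~\eqref{eq:shatter} to $Y=\set{y:\alpha(y)>0}$ yields a point $x$ with $F(x)>\Lambda$, and applying it to $X\setminus Y$ yields a point $x'$ with $F(x')<-\Lambda$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nm}]
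By Lemmas~\ref{lem:private} and~\ref{lem:many}, expressing $(P_1,\dots,P_n)$ takes at least $n(q-2)(s-1)$ issues. By~\eqref{eq:count}, this is at least $nm(1-5/\rho)$. If $n=2^{o(m)}$ then $\rho\to\infty$, and Theorem~\ref{thm:upper} provides the matching upper bound.
\end{proof}

\subsection{The Case of Arbitrarily Many Voters}

We now address the term $2^{m-1}-1$, for which much simpler votes are enough. A \emph{two-list order} consists of two disjoint nonempty chains and has no other comparisons. We can also weaken the requirement on the boxes. Say that a box \emph{matches} a partial order if, for all candidates $a$ and $b$, we have $a\succ b$ exactly when every completion of the box ranks $a$ above $b$. A box that has the same completions as a partial order also matches it.

\begin{theorem}\label{thm:exp}
With $k=\lfloor m/2\rfloor$, we have
\[
D(n,m)\ge\min\set{n,\ \tfrac12\tbinom{2k}{k}}\qquad\text{and}\qquad D(m)\ge\big(1-O(1/m)\big)\,2^{m-2}.
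\]
Both bounds hold for profiles of two-list orders, even if each box is only required to match its vote.
\end{theorem}

Consider two chains $a_1\prec\dots\prec a_s$ and $b_1\prec\dots\prec b_t$ whose candidate sets $A$ and $B$ form a bipartition. Together they define the cycle $a_1,\dots,a_s,b_1,\dots,b_t,a_1$. We call $\set{a_s,b_1}$ and $\set{b_t,a_1}$ its \emph{cross edges}, and the remaining edges its \emph{chain edges}. A function $g\colon C\to\real$ \emph{serves} this order if
\begin{equation}\label{eq:serve}
\sum_{\text{chain edges }\set{a,b}}|g(a)-g(b)|\ <\sum_{\text{cross edges }\set{a,b}}|g(a)-g(b)|.
\end{equation}

\begin{lemma}\label{lem:cycle}
If a box matches such an order, then some issue serves the order.
\end{lemma}
\begin{proof}
Traverse the cycle in the direction above, and consider a step from $a$ to $b$. On a chain edge, every completion ranks $b$ above $a$, so~\eqref{eq:range} gives $f_z(b)-f_z(a)\ge\delta(a,b)$. On a cross edge, some completion ranks $b$ above $a$, so $f_z(b)-f_z(a)\ge-\delta(a,b)$. In either case, equality means that $b$ is ranked above $a$ at a point where their utilities are equal, so the tie-breaking order prefers $b$ to $a$. That order has no cycle, and hence at least one of the inequalities is strict. Summing around the cycle, we see that the total of $\delta$ over the chain edges is smaller than its total over the cross edges. Since all $w_i$ are nonnegative, some $g_i$ satisfies~\eqref{eq:serve}.
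\end{proof}

Given $g$, sort the candidates by increasing value of $g$, with equal values in an arbitrary fixed order. For $h\in[m-1]$, let $T_h$ be the set of the first $h$ candidates, and let $\gamma_h\ge0$ be the gap between the $h$th and the $(h+1)$st value.

\begin{lemma}\label{lem:cuts}
Suppose that $g$ serves a two-list order with bipartition $\set{A,B}$. Then $T_h\in\set{A,B}$ for exactly one $h$. Moreover, if $h'\ne h$ and $\gamma_{h'}\ge\gamma_h$, then $T_{h'}$ cuts at most two chain edges.
\end{lemma}
\begin{proof}
Let $e_h$ be the number of cross edges cut by $T_h$ minus the number of chain edges cut by $T_h$. The value $|g(a)-g(b)|$ is the sum of $\gamma_h$ over the sets $T_h$ that separate $a$ from $b$, so~\eqref{eq:serve} says that $\sum_h\gamma_he_h>0$. Every set cuts an even number of edges of a cycle. Hence $e_h$ is even and at most $2$, and $e_h=2$ only if no chain edge is cut, that is, only if $T_h\in\set{A,B}$. Such an $h$ must therefore exist, and it is unique because the sets $T_h$ are nested and nonempty.

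All other indices $h'$ have $e_{h'}\le0$. If $\gamma_{h'}\ge\gamma_h$ and $e_{h'}\le-2$, then the whole sum is at most $2\gamma_h-2\gamma_{h'}\le0$. So $\gamma_{h'}\ge\gamma_h$ implies $e_{h'}=0$, and then $T_{h'}$ cuts at most two chain edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For the first bound we may assume that $m=2k$, since deleting a candidate preserves matching. There are $\frac12\binom{2k}k$ bipartitions with equal sides. Give the voters two-list orders over as many distinct such bipartitions as possible. By Lemma~\ref{lem:cuts}, an issue can serve orders over only one of them, namely $\set{T_k,C\setminus T_k}$. The bound now follows from Lemma~\ref{lem:cycle}.

For the second bound, assume that $m$ is large. Call a bipartition \emph{balanced} if both sides have at least $m/3$ candidates. By Hoeffding's inequality, the number of balanced bipartitions is $N=(1-e^{-\Omega(m)})\,2^{m-1}$. Take the profile of all two-list orders over balanced bipartitions. Draw a vote from it by choosing a balanced bipartition uniformly, and then ordering each side uniformly. We will show that any fixed function $g$ serves this vote with probability at most $(2+O(1/m))/N$. Every vote is served by some issue, so a union bound then gives $d\ge N/(2+O(1/m))$, as required.

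Let $M$ be the set of integers in $[m/3,2m/3]$. For $h\in M$, let $\pi_h$ be the probability that $g$ serves the vote, conditioned on the bipartition being $\set{T_h,C\setminus T_h}$. By Lemma~\ref{lem:cuts}, no other bipartition contributes. It remains to prove that $\sum_{h\in M}\pi_h\le2+O(1/m)$.

Let $h,h'\in M$ satisfy $\gamma_{h'}\ge\gamma_h$ and $\Delta=|h-h'|\ge2$. The set $T_{h'}$ splits one side of $\set{T_h,C\setminus T_h}$ into two parts. If that side has size $\nu$, then the parts have sizes $\Delta\le m/3$ and $\nu-\Delta\ge m/3$. In the random order of this side, membership in the first part is a uniformly random binary word of length $\nu$ with $\Delta$ ones. Exactly $\nu$ of these words change value at most twice, namely those whose ones are cyclically consecutive. Lemma~\ref{lem:cuts} thus gives $\pi_h\le\nu/\binom\nu\Delta$. As $\Delta\le\nu/2$ and $\nu\ge m/3$, we obtain
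\begin{equation}\label{eq:prob}
\pi_h=O(1/m)\ \text{ if }\Delta=2,\qquad\qquad\pi_h\le\nu\Big/\binom{\nu}{3}=O(1/m^2)\ \text{ if }\Delta\ge3.
\end{equation}
Let $h^*$ maximize $\gamma_h$ over $M$. By~\eqref{eq:prob} with $h'=h^*$, the indices at distance at least two from $h^*$ contribute $O(1/m)$ in total. If $h^*-1$ and $h^*+1$ both belong to $M$, we apply~\eqref{eq:prob} to this pair and find that one of them contributes $O(1/m)$. At most two indices remain, and each contributes at most $1$.
\end{proof}

\section{Positional Scoring Rules}\label{sec:rules}

A voting rule may ignore much of a ranking, so expressing a partial order exactly can be more than we need. Let $r$ be a positional scoring rule. Its score vector for $m$ candidates satisfies $\vec s_m(1)\ge\dots\ge\vec s_m(m)$ and $\vec s_m(1)>\vec s_m(m)$. The \emph{ballot} of a ranking is the function that assigns $\vec s_m(h)$ to the candidate in position $h$, and the candidates with the highest total score win. A \emph{possible winner} is a candidate who wins for some choice of completions.

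We say that $\mathbf Q$ \emph{simulates} $\mathbf P$ under $r$ if, for every $j$, the completions of $Q_j$ and of $P_j$ yield the same set of ballots. Let $D_r(m)$ be the least $d$ such that every partial order profile over $m$ candidates, with any number of voters, is simulated under $r$ with at most $d$ issues. For plurality and veto, Imber et al.~\cite{IIBSK24} use simulation in the opposite direction, replacing boxes by partial orders.

Preserving the ballots is exactly what it takes to replace a single vote without ever changing the possible winners. Sufficiency is immediate. For necessity, suppose that one incomplete vote has a completion $R$ whose ballot is not available to another. Add the other $m-1$ cyclic shifts of $R$ as complete votes, and let $c$ be the top candidate of $R$. With $R$, all candidates tie and $c$ wins. Any different ballot raises the total of some candidate and does not raise that of $c$, so $c$ loses.

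The \emph{depth} of $r$ is
\[
k(m)=\max\set{\min\set{h,m-h}\ :\ h\in[m-1],\ \vec s_m(h)>\vec s_m(h+1)}.
\]
Plurality and veto have depth $1$. For $k\le m/2$, both $k$-approval and $k$-veto have depth $k$. Borda has depth $\lfloor m/2\rfloor$.

\begin{theorem}\label{thm:rules}
If $r$ has depth $k=k(m)$, then $2^{k-1}\le D_r(m)\le\sum_{h=1}^k\binom mh$.
\end{theorem}
\begin{proof}
For the upper bound, note that the positions $k+1,\dots,m-k$ all have the same score. A ballot is therefore determined by the ordered lists of the top $k$ and the bottom $k$ candidates, and these lists are disjoint. Create an issue for each bipartition that has a side of size at most $k$. Given a partial order, let $f_0(a)=|\dns a|/m\in(0,1]$, which is a fixed combination of indicators of singletons. By Lemma~\ref{lem:binary}, some box has, up to constants, the utility functions
\[
f=f_0+\sum_{a:\,|\ups a|\le k}\alpha_a\one_{\ups a}-\sum_{a:\,|\dns a|\le k}\alpha'_a\one_{\dns a},\qquad\alpha_a,\alpha'_a\in[0,2^k].
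\]
Each of them satisfies $f(a)>f(b)$ whenever $a\succ b$, so the box yields only linear extensions. Conversely, take a linear extension. Let $y_k,\dots,y_1$ be its top $k$ candidates starting from the best, and let $y'_k,\dots,y'_1$ be its bottom $k$ candidates starting from the worst. Then $\ups{y_h}\subseteq\set{y_h,\dots,y_k}$ and $\dns{y'_h}\subseteq\set{y'_h,\dots,y'_k}$. Set $\alpha_{y_h}=\alpha'_{y'_h}=2^h$, and set all other coefficients to zero. The value of $f-f_0$ lies in $[2^h,2^{h+1}-2]$ at $y_h$, lies in the negative of this interval at $y'_h$, and is zero elsewhere. Hence $f$ induces the same ballot as the extension.

For the lower bound, choose $h_0\in\set{k,m-k}$ with $\vec s_m(h_0)>\vec s_m(h_0+1)$. A ballot determines the set of the first $h_0$ candidates, which we call the \emph{top set}. Fix $k$ disjoint pairs of candidates $\set{c_{h,0},c_{h,1}}$, for $h\in[k]$. For every $\sigma\in\set{0,1}^k$ with $\sigma(1)=0$, write $a_h=c_{h,\sigma(h)}$ and $b_h=c_{h,1-\sigma(h)}$, and introduce a voter with the two unrelated chains
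\[
a_1\succ\dots\succ a_k\qquad\text{and}\qquad b_k\succ\dots\succ b_1 .
\]
She places the other $m-2k$ candidates below both chains if $h_0=k$, and above both chains otherwise. Restricted to the chains, her possible top sets are $\set{a_1,\dots,a_t,b_{t+1},\dots,b_k}$ for $t=0,\dots,k$.

Consider a box with the same top sets. Each of them contains exactly one of $a_h$ and $b_h$, which is the one ranked higher. So every point that ranks $a_{h+1}$ above $b_{h+1}$ also ranks $a_h$ above $b_h$. In addition, some point $x$ ranks $a_k$ above $b_k$, and some point $x'$ ranks $b_1$ above $a_1$. For $I\subseteq[d]$, let $x^I$ be the point of the box that agrees with $x$ on $I$ and with $x'$ elsewhere. Define $I_{k+1}=[d]$ and, for $h=k,\dots,1$,
\[
I_h=\set{i\in I_{h+1}\ :\ (x_i-x'_i)\big(g_i(a_h)-g_i(b_h)\big)>0}.
\]
We claim that $x^{I_h}$ ranks $a_h$ above $b_h$. The point $x^{I_{h+1}}$ does so, by the choice of $x$ if $h=k$, and by downward induction and the implication above if $h<k$. By~\eqref{eq:linear}, passing from $x^{I_{h+1}}$ to $x^{I_h}$ does not decrease the utility of $a_h$ minus that of $b_h$. The tie-breaking order is fixed, so the claim follows.

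In particular, $x^{I_1}\ne x'$, so $I_1$ contains an issue $i$. The $k$ differences $g_i(a_h)-g_i(b_h)$ are nonzero and have the same sign. Given $g_i$, this condition determines $\sigma$ up to complement, and we required $\sigma(1)=0$. Hence the $2^{k-1}$ voters need distinct issues.
\end{proof}

Since $\sum_{h=1}^k\binom mh\le(em/k)^k$, we get a classification that covers all positional scoring rules.

\begin{corollary}\label{cor:rules}
$D_r(m)=2^{o(m)}$ if and only if $k(m)=o(m)$. Moreover, $D_r(m)$ is polynomially bounded if $k(m)=O(1)$, and it is polynomially bounded only if $k(m)=O(\log m)$.
\end{corollary}

\subsection{Other Norms}
The lower bound of Theorem~\ref{thm:rules} holds for every $\ell_p$ distance with $1\le p<\infty$. Take the utility to be minus the $p$th power of the distance. Moving from $x'_i$ to $x_i$ on issue $i$ then changes the utility of $a$ by $\psi_i(a)=|x'_i-g_i(a)|^p-|x_i-g_i(a)|^p$, regardless of the other coordinates. Define $I_h$ by the condition $\psi_i(a_h)>\psi_i(b_h)$. By convexity, $\psi_i(a)$ is a monotone function of $g_i(a)$, so the rest of the proof applies unchanged. Taking $r$ to be Borda, we see that under each of these norms some partial order profiles need $2^{\lfloor m/2\rfloor-1}$ issues.

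\section{Conclusions}

With enough issues, partial spatial voting expresses every profile of partial orders, but the cost is far higher than for complete rankings. For subexponentially many voters, the worst case is $(1-o(1))\,m$ issues per voter, where complete rankings need at most one. For unrestricted electorates, it is $\Theta(2^m)$ issues, where complete rankings need at most $m-1$. The exponential cost disappears for interval orders, for rotated boxes, and when only the ballots of a rule of sublinear depth are preserved.

Three gaps remain. First, we determined $D(m)$ only up to a factor of $2+o(1)$. Lemma~\ref{lem:cycle} alone cannot remove this factor, because an issue with one candidate halfway between two camps serves all two-list orders over two different bipartitions. Second, our bounds give $D(n,m)=\Theta(nm)$ for $n\le2^{m/1000}$, but for some larger $n$ they determine $D(n,m)$ only up to a factor of $O(m)$. Third, we do not know whether polynomially many issues suffice for scoring rules whose depth is unbounded but $O(\log m)$.

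\end{document}
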